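\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf On the Price of Consistency in Distributed State Estimation\\ When Sensing and Communication Depend on the Target or the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed estimation of a linear Gaussian process by covariance intersection is studied when the schedule (the observing agents, the links and the fusion weights) depends on the target or on the data. The known consistency guarantees do not cover this case, and can fail by an arbitrarily large factor. We first consider schedules that depend in any way on the target's trajectory, but not on the measurement noise. If the measurement information fused in one step is capped, then on every network the covariance reported at time $k$ becomes consistent when multiplied by $\nu_k+n+1$. Here $n$ is the state dimension and $\nu_k$ is the number of degrees of freedom of a Kalman smoother operating at the cap. For every system with an independent constant state, and a large enough cap on that state, fixed sensors with fixed fields of view force a factor arbitrarily close to $\nu_k$ on every estimator. A factor uniform in time is obtained if the system is controllable and the reported covariances are bounded. Then schedules that depend on the current state and on all past data are considered. A fully distributed algorithm with one additional scalar per message is shown to be consistent for all of them. It pays for the relative entropy of the weights with respect to weights fixed in advance. This payment is necessary in the worst case, with asymptotically the same constant.
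\end{abstract}

\section{Introduction}
An estimate is \emph{consistent} if the covariance reported with it does not understate its error. Covariance intersection (CI, \cite{JU}) keeps this property whatever the cross-correlations are. It underlies the Kullback--Leibler average (KLA) filter \cite{BC} and the distributed hybrid information fusion (DHIF) filter of Wang and Ren \cite{WR}. Both work with one exchange per time instant and no global parameter.

The consistency proofs of these filters treat the gains as unrelated to the noises. This is restrictive in the situation for which the DHIF was designed, where some agents do not see the target. Whether a camera sees the target depends on where the target is. Optimized fusion weights depend on which cameras have seen it. The links between mobile agents depend on the estimates that steer them. Such dependence biases the error, and with only two fixed sensors the mean squared error can exceed the reported variance by any given factor (Section~\ref{sec:ex}). We ask how much confidence has to be given up to remain consistent when the dependence is unknown.

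\emph{Related work.}
Boundedness of CI-based filters is studied in \cite{BC,WR,HXF,Rev}. Ref.~\cite{HJF} introduces conditional consistency to handle channel noise. Ref.~\cite{BCS} proves mean-square boundedness under a particular data-dependent trigger. The optimality of CI and its variants for two estimates is established in \cite{RNAH,CAPR,TZM}, for deterministic gains. A centralized Kalman filter remains exact if its matrices depend only on the measurements it has processed \cite{CKS}, and its stability under general adapted regressors is analyzed in \cite{Guo}. When the selection mechanism is known, it can be modeled and exploited \cite{Heck,Koch}. We are not aware of a sharp bound on the overconfidence caused by an unknown mechanism, even for a single Kalman filter with process noise.

Several tools used below are known. The deterministic least-squares view of filtering is explained in \cite{Wil}, the quadratic inequality for a CI step is used in \cite{BC}, and the degrees of freedom of a smoother are standard \cite{HT}. Our exponential bound follows the self-normalized bounds for adaptive regression \cite{APS}, whose discounted form is given in \cite{RVC}. The control of selection bias by relative entropy is developed in \cite{RZ}. The sensors in our first lower bound are suggested by the bias of pseudolinear bearing filters \cite{AN}.

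\emph{Contributions.}
Two kinds of dependence are distinguished, and their prices turn out to be different.

\textbf{(1)} Under a cap on the information fused per step, dependence on the trajectory costs at most the factor $\nu_k+n+1$ (Theorem~\ref{thm:state}). The number of agents, the graphs and the weights do not enter this bound. For systems with an independent constant state and a large enough cap on that state, the bound is sharp up to an additive term of about $n+1$, against all estimators (Theorem~\ref{thm:fov}).

\textbf{(2)} Causal dependence on the state and the data is handled by one additional scalar per message, with no cap and no global information (Theorem~\ref{thm:causal}). Now the choice of the weights does cost something, namely twice their relative entropy. The constant two cannot be reduced (Theorem~\ref{thm:links}).

\textbf{(3)} Sufficient conditions are formulated under which both prices stay bounded in time (Theorems~\ref{thm:unif} and~\ref{thm:conf}).

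\section{Preliminaries}
\subsection{Notations}
$|u|$ is the Euclidean norm and $|u|_M^2\triangleq u^\top Mu$. $X\preceq Y$ means that $Y-X$ is positive semi-definite. $\col(\cdot)$ stacks its arguments. $\phi$ and $\Phi$ are the standard normal density and distribution function. Logarithms are natural, and $0\log0=0$. A constant $\alpha\in(0,1)$ is fixed. For a square matrix $X$ with eigenvalues in $[0,1]$, let
\begin{equation*}
\psi(X)\triangleq-\alpha^{-1}\log\det(I-\alpha X)\geq0.
\end{equation*}

\subsection{Graph Theory}
The agents are $1,\dots,N$. At time $k$ they communicate over a directed graph $\mathcal G_k$. The set $J_{i,k}$ consists of agent $i$ and the agents that it hears at time $k$. No connectivity is assumed.

\subsection{Linear Information Fusion}
The prediction and the fusion steps will both be analyzed with the next two lemmas.

\begin{lemma}\label{lem:proj}
If $\Sigma=\sum_lA_lA_l^\top\succ0$, then for any vectors $u_l$,
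$|\sum_lA_lu_l|^2_{\Sigma^{-1}}\leq\sum_l|u_l|^2$.
\end{lemma}
\begin{proof}
With $A=[A_1\ A_2\ \cdots]$, the matrix $A^\top(AA^\top)^{-1}A$ is an orthogonal projection.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\Sigma=AA^\top+C\succ0$ with $C\succeq0$. Let $\zeta$ be zero-mean Gaussian with covariance at most $C$. Then for every fixed $u$,
\begin{equation*}
\E\exp\big(\tfrac\alpha2|Au+\zeta|^2_{\Sigma^{-1}}\big)\leq\exp\big(\tfrac\alpha2[|u|^2+\psi(\Sigma^{-1}C)]\big).
\end{equation*}
\end{lemma}
\begin{proof}
By Jensen's inequality, adding an independent zero-mean Gaussian vector to $\zeta$ does not decrease the left-hand side. We may thus assume that $\zeta$ has covariance $C$ and, after a change of coordinates, that $\Sigma=I$. The Gaussian integral equals
\begin{equation*}
\det(I-\alpha C)^{-1/2}\exp\big(\tfrac\alpha2|Au|^2_{(I-\alpha C)^{-1}}\big).
\end{equation*}
Since $I-\alpha C=AA^\top+(1-\alpha)C\succ0$, Lemma~\ref{lem:proj} bounds the last quadratic form by $|u|^2$.
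\end{proof}

\subsection{Degrees of Freedom}
For $\Gamma\succeq0$, let $\nu(\Gamma)\triangleq\tr[\Gamma(I+\Gamma)^{-1}]$. It increases with each eigenvalue of $\Gamma$.

\begin{lemma}\label{lem:df}
Let $g\sim\mathcal N(0,I)$ and $f(t)\triangleq|g-t|^2+|At|^2$. Let $G$ be a matrix with $n$ rows. Then
\begin{equation*}
\E\min_tf(t)=\nu(AA^\top),\quad \E\min_{Gt=0}f(t)\leq\nu(AA^\top)+n.
\end{equation*}
\end{lemma}
\begin{proof}
Let $M=I+A^\top A$. Completing the square gives
\begin{equation*}
f(t)=g^\top(I-M^{-1})g+|M^{1/2}t-M^{-1/2}g|^2.
\end{equation*}
The first term has mean $\nu(AA^\top)$. The second term has minimum zero. Under the constraint its minimum is $|OM^{-1/2}g|^2$, where $O$ is the orthogonal projection onto $(M^{1/2}\ker G)^\perp$. As $O$ has rank at most $n$ and $M\succeq I$, this has mean at most $n$.
\end{proof}

\section{Problem Formulation}
For $k\geq1$, consider the process and the sensors
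\begin{equation}\label{eq:sys}
x_k=Fx_{k-1}+Bw_k,\qquad z_{j,k}=H_{j,k}x_k+v_{j,k},
\end{equation}
where $x_k\in\mathbb R^n$ and $x_0\sim\mathcal N(0,P_0)$ with $P_0\succ0$. The noises have been whitened, so that $w_k$ and $v_{j,k}$ are standard Gaussian. They are independent of each other and of $x_0$. An agent that does not see the target has $H_{j,k}=0$. The matrix $[F\ B]$ is assumed to have full row rank, which keeps the covariances in \eqref{eq:pred} and \eqref{eq:upd} positive definite.

Each agent starts from $\hat x_{i,0}=0$ and $P_{i,0}=P_0$. It predicts
\begin{equation}\label{eq:pred}
\hat x^-_{i,k}=F\hat x_{i,k-1},\quad P^-_{i,k}=FP_{i,k-1}F^\top+BB^\top,
\end{equation}
and, with $\Xi_{j,k}\triangleq(P^-_{j,k})^{-1}$, it updates
\begin{equation}\label{eq:upd}
\begin{split}
S_{i,k}&=\textstyle\sum_j\chi^{(k)}_{ij}H_{j,k}^\top H_{j,k},\\
P_{i,k}^{-1}&=\textstyle\sum_j\omega^{(k)}_{ij}\Xi_{j,k}+S_{i,k},\\
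P_{i,k}^{-1}\hat x_{i,k}&=\textstyle\sum_j\omega^{(k)}_{ij}\Xi_{j,k}\hat x^-_{j,k}+\sum_j\chi^{(k)}_{ij}H_{j,k}^\top z_{j,k}.
\end{split}
\end{equation}
All weights lie in $[0,1]$ and vanish for $j\notin J_{i,k}$, and $0<\sum_j\omega^{(k)}_{ij}\leq1$. A sum below one acts as a forgetting factor. With the sum equal to one, the choice $\chi^{(k)}_{ij}=1$ on $J_{i,k}$ is the DHIF, and the choice $\chi=\omega$ is the KLA filter with one exchange. For $N=1$ the DHIF is the Kalman filter. The errors are $\eta_{i,k}\triangleq\hat x_{i,k}-x_k$ and $\eta^-_{i,k}\triangleq\hat x^-_{i,k}-x_k$.

The \emph{schedule} $\sigma_k$ consists of $\mathcal G_k$ and of all observation matrices and weights at time $k$. It is random, and its law is unknown to the agents. Let $v_k\triangleq\col(v_{j,k})_j$, and let $\mathcal F_k$ be generated by $x_0$ and $(w_s,\sigma_s,v_s)_{s\leq k}$.

\begin{definition}[Dependent schedules]
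The schedule is \emph{state-driven} if $(x_0,(w_k,\sigma_k)_{k\geq1})$ is independent of $(v_k)_{k\geq1}$. It is \emph{causal} if, for every $k$, $w_k$ is independent of $\mathcal F_{k-1}$ and $v_k$ is independent of $(\mathcal F_{k-1},w_k,\sigma_k)$.
\end{definition}

A state-driven schedule may be any randomized function of the whole trajectory, including its future. This covers fields of view, together with weights optimized from the covariances as in \cite{WR}. A causal schedule may depend on the current state, on all past measurements and on all prior estimates. Neither class allows $\sigma_k$ to depend on $v_k$.

Since the reported covariance is now random, it is kept inside the expectation.

\begin{definition}[Overconfidence factor]
For an estimate $\hat x$ of $x_k$ reported with $P\succ0$, let
\begin{equation*}
\rho(\hat x,P)\triangleq\sup_{c\neq0}\ \E\left[\frac{(c^\top(\hat x-x_k))^2}{c^\top Pc}\right].
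\end{equation*}
The pair $(\hat x,P)$ is \emph{consistent} if $\rho(\hat x,P)\leq1$.
\end{definition}

For deterministic $P$, this is the usual condition $P\succeq\E[(\hat x-x_k)(\hat x-x_k)^\top]$. In general, $\rho(\hat x,P)$ is the least constant by which $P$ has to be multiplied. The objective is to find an inflation of $P_{i,k}$ that restores consistency for a whole class of schedules, and to decide whether any estimator could do with less.

\section{Distributed Estimation with Dependent Schedules}
\subsection{State-Driven Schedules}
\begin{assumption}\label{as:cap}
There is a deterministic matrix $\bar S$ such that $S_{i,k}\preceq\bar S$ for all $i$ and $k$.
\end{assumption}

An agent can enforce this cap locally by scaling down its weights $\chi^{(k)}_{ij}$. The \emph{reference filter} is the Kalman filter that observes $\bar S^{1/2}x_s$ in standard Gaussian noise at every time $s$. Let $\Gamma_k$ be the covariance of $\col(\bar S^{1/2}x_s)_{s=1}^k$, and let
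\begin{equation}\label{eq:nu}
\nu_k\triangleq\nu(\Gamma_k).
\end{equation}
The matrix $\Gamma_k(I+\Gamma_k)^{-1}$ maps the reference observations to their smoothed values, so $\nu_k$ is the number of degrees of freedom of the reference smoother. By eigenvalue interlacing, $\nu_k$ is nondecreasing in $k$.

Let $\hat x^\circ_{i,k}$ be the estimate computed from the same realized schedule with every $v_{j,s}$ set to zero. The next lemma compares it with an arbitrary trajectory, which need not be the true one.

\begin{lemma}\label{lem:comp}
Suppose that Assumption~\ref{as:cap} holds and that $\sum_j\omega^{(s)}_{ij}\leq\lambda\leq1$ for all $i,s$. Let $y_s=Fy_{s-1}+Bu_s$ for $l<s\leq k$, and let $U_s\triangleq\max_i|\hat x^\circ_{i,s}-y_s|^2_{P_{i,s}^{-1}}$. Then, for every realization,
\begin{equation*}
U_k\leq\lambda^{k-l}U_l+\sum_{s=l+1}^k\big(|u_s|^2+|x_s-y_s|^2_{\bar S}\big).
\end{equation*}
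\end{lemma}
\begin{proof}
Let $a_j\triangleq F(\hat x^\circ_{j,s-1}-y_{s-1})-Bu_s$. Lemma~\ref{lem:proj} with the blocks $FP_{j,s-1}^{1/2}$ and $B$ gives $|a_j|^2_{\Xi_{j,s}}\leq U_{s-1}+|u_s|^2$. It follows from \eqref{eq:upd} that
\begin{equation*}
P_{i,s}^{-1}(\hat x^\circ_{i,s}-y_s)=\textstyle\sum_j\omega^{(s)}_{ij}\Xi_{j,s}a_j+S_{i,s}(x_s-y_s).
\end{equation*}
Apply Lemma~\ref{lem:proj} with the blocks $(\omega^{(s)}_{ij}\Xi_{j,s})^{1/2}$ and $S_{i,s}^{1/2}$, for which $\Sigma=P_{i,s}^{-1}$. This yields
\begin{equation*}
|\hat x^\circ_{i,s}-y_s|^2_{P_{i,s}^{-1}}\leq\textstyle\sum_j\omega^{(s)}_{ij}|a_j|^2_{\Xi_{j,s}}+|x_s-y_s|^2_{S_{i,s}}.
\end{equation*}
Hence $U_s\leq\lambda U_{s-1}+|u_s|^2+|x_s-y_s|^2_{\bar S}$, and the claim follows by iteration.
\end{proof}

The sum in Lemma~\ref{lem:comp} does not involve the schedule. It can therefore be minimized once, for all agents and all schedules.

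\begin{theorem}\label{thm:state}
Under Assumption~\ref{as:cap}, for every state-driven schedule and all $i$ and $k\geq1$,
\begin{equation*}
\rho(\hat x_{i,k},P_{i,k})\leq\nu_k+n+1.
\end{equation*}
\end{theorem}
\begin{proof}
Write $\eta_{i,k}=\eta^\circ_{i,k}+\eta^v_{i,k}$, where $\eta^\circ_{i,k}\triangleq\hat x^\circ_{i,k}-x_k$. Let $V_k\triangleq\max_i|\eta^\circ_{i,k}|^2_{P_{i,k}^{-1}}$.

Condition on $x_0$, the process noise and the schedule. Then $\eta^\circ_{i,k}$ and $P_{i,k}$ are fixed, and the measurement noises keep their law. Thus $\eta^v_{i,k}$, which is linear in them, has zero mean. Its covariance is at most $P_{i,k}$, by the induction used in \cite{WR}. Indeed, if this holds at time $k-1$, then $F\eta^v_{j,k-1}$ has covariance at most $P^-_{j,k}$. The Cauchy--Schwarz inequality and $\sum_j\omega^{(k)}_{ij}\leq1$ give, for every $c$,
\begin{equation*}
\E\big(\textstyle\sum_j\omega^{(k)}_{ij}c^\top\Xi_{j,k}F\eta^v_{j,k-1}\big)^2\leq\sum_j\omega^{(k)}_{ij}c^\top\Xi_{j,k}c.
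\end{equation*}
The independent term $\sum_j\chi^{(k)}_{ij}H_{j,k}^\top v_{j,k}$ has covariance at most $S_{i,k}$. So $P_{i,k}^{-1}\eta^v_{i,k}$ has covariance at most $P_{i,k}^{-1}$, which completes the induction. Since $(c^\top\eta^\circ_{i,k})^2\leq V_k\,c^\top P_{i,k}c$, removing the conditioning gives
\begin{equation}\label{eq:split}
\rho(\hat x_{i,k},P_{i,k})\leq1+\E V_k.
\end{equation}

Let $g\triangleq\col(P_0^{-1/2}x_0,w_1,\dots,w_k)\sim\mathcal N(0,I)$. Define the deterministic matrices $A$ and $G$ by
\begin{equation}\label{eq:AG}
Ag=\col(\bar S^{1/2}x_s)_{s=1}^k,\qquad Gg=x_k,
\end{equation}
so that $AA^\top=\Gamma_k$. For $t$ with $Gt=0$, let $y$ be the trajectory generated by $g-t$ in place of $g$. Then $y_k=x_k$. Lemma~\ref{lem:comp} with $l=0$ and $\lambda=1$ gives $V_k\leq|g-t|^2+|At|^2$. This holds for every realization and every such $t$. Therefore, by Lemma~\ref{lem:df},
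\begin{equation}\label{eq:EV}
\E V_k\leq\nu_k+n,
\end{equation}
and \eqref{eq:split} completes the proof.
\end{proof}

\begin{remark}
The estimates of the DHIF are left unchanged. The factor is computed from $F$, $B$, $P_0$ and $\bar S$ alone. Only the first two moments of $g$ were used.
\end{remark}

\subsection{Causal Schedules}
When the schedule depends on the data, the conditioning that led to \eqref{eq:split} is not available. Instead, each agent keeps a scalar $\beta_{i,k}$ that accounts for the selection to which its estimate may have been exposed.

Let $\omega^{(k)}_{i0}\triangleq1-\sum_{j=1}^N\omega^{(k)}_{ij}$, which is regarded as the weight of a source that carries no information. Agent $i$ fixes in advance deterministic \emph{nominal weights} $\bar\omega^{(k)}_{ij}\geq0$, $j=0,\dots,N$, whose sum is at most one. They must be positive wherever the actual weights can be. Define the relative entropy
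\begin{equation}\label{eq:h}
h_{i,k}\triangleq\sum_{j=0}^N\omega^{(k)}_{ij}\log\big(\omega^{(k)}_{ij}/\bar\omega^{(k)}_{ij}\big)\geq0.
\end{equation}
Starting from $\beta_{i,0}=\psi(I_n)$, let
\begin{align}
\beta^-_{i,k}&=\beta_{i,k-1}+\psi(\Xi_{i,k}BB^\top),\label{eq:b1}\\
\beta_{i,k}&=\sum_{j=1}^N\omega^{(k)}_{ij}\beta^-_{j,k}+\psi(P_{i,k}S_{i,k})+\frac2\alpha h_{i,k}.\label{eq:b2}
\end{align}
For a fixed $\varepsilon>0$, the inflation is
\begin{equation}\label{eq:gamma}
\gamma_{i,k}\triangleq(1+\varepsilon)\Big(\beta_{i,k}+\frac1{\alpha\varepsilon}\Big).
\end{equation}

\subsection{Recursive Form}
The resulting filter is summarized in Algorithm~\ref{alg}.

\begin{algorithm}
computes $\hat x^-_{i,k}$, $\Xi_{i,k}$ and $\beta^-_{i,k}$ by \eqref{eq:pred} and \eqref{eq:b1}\\
broadcasts them with $H_{i,k}^\top H_{i,k}$ and $H_{i,k}^\top z_{i,k}$\\
receives the same quantities from its neighbors\\
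chooses its weights, without using the measurements of time $k$, and computes $h_{i,k}$ by \eqref{eq:h}\\
computes $\hat x_{i,k}$, $P_{i,k}$ and $\beta_{i,k}$ by \eqref{eq:upd} and \eqref{eq:b2}\\
reports $(\hat x_{i,k},\gamma_{i,k}P_{i,k})$, and keeps the uninflated $P_{i,k}$ for the next step
\caption{Certified Fusion at Agent $i$ and Time $k$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:causal}
For every causal schedule and all $i,k$, the pair $(\hat x_{i,k},\gamma_{i,k}P_{i,k})$ is consistent. Moreover, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:tail}
\Pr\Big(|\eta_{i,k}|^2_{P_{i,k}^{-1}}\geq\beta_{i,k}+\frac2\alpha\log\frac1\delta\Big)\leq\delta.
\end{equation}
\end{theorem}
\begin{proof}
Define
\begin{align*}
Z_{i,k}&\triangleq\exp\big(\tfrac\alpha2[|\eta_{i,k}|^2_{P_{i,k}^{-1}}-\beta_{i,k}]\big),\\
Z^-_{i,k}&\triangleq\exp\big(\tfrac\alpha2[|\eta^-_{i,k}|^2_{\Xi_{i,k}}-\beta^-_{i,k}]\big),
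\end{align*}
and $Z^-_{0,k}\triangleq1$. We show by induction that $\E Z_{i,k}\leq1$ for all $i$. For $k=0$, this is Lemma~\ref{lem:exp} with $A=0$, $u=0$ and $C=P_0$.

In the prediction step, $\eta^-_{j,k}=F\eta_{j,k-1}-Bw_k$. Apply Lemma~\ref{lem:exp} conditionally on $\mathcal F_{k-1}$, with $A=FP_{j,k-1}^{1/2}$, $u=P_{j,k-1}^{-1/2}\eta_{j,k-1}$ and $C=BB^\top$. By \eqref{eq:b1}, $\E[Z^-_{j,k}\mid\mathcal F_{k-1}]\leq Z_{j,k-1}$. Hence $\E Z^-_{j,k}\leq1$.

In the update step,
\begin{equation*}
P_{i,k}^{-1}\eta_{i,k}=\textstyle\sum_j\omega^{(k)}_{ij}\Xi_{j,k}\eta^-_{j,k}+\sum_j\chi^{(k)}_{ij}H_{j,k}^\top v_{j,k}.
\end{equation*}
Given $(\mathcal F_{k-1},w_k,\sigma_k)$, the first sum is fixed, and the second is zero-mean Gaussian with covariance at most $S_{i,k}$. Apply Lemma~\ref{lem:exp} with $C=S_{i,k}$ and with $A$ formed from the blocks $(\omega^{(k)}_{ij}\Xi_{j,k})^{1/2}$. Here $|u|^2=\sum_j\omega^{(k)}_{ij}|\eta^-_{j,k}|^2_{\Xi_{j,k}}$. By \eqref{eq:b2},
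\begin{align*}
\E[Z_{i,k}\mid\mathcal F_{k-1},w_k,\sigma_k]
&\leq\prod_{j\geq0}\Big(\frac{\bar\omega^{(k)}_{ij}Z^-_{j,k}}{\omega^{(k)}_{ij}}\Big)^{\omega^{(k)}_{ij}}\\
&\leq\sum_{j\geq0}\bar\omega^{(k)}_{ij}Z^-_{j,k}.
\end{align*}
The product runs over the positive weights, and the last step is the inequality of arithmetic and geometric means. Because the nominal weights are deterministic, $\E Z_{i,k}\leq1$ follows.

Markov's inequality now gives \eqref{eq:tail}. Let $R$ be the positive part of $|\eta_{i,k}|^2_{P_{i,k}^{-1}}-\beta_{i,k}$. Since $\max(t,0)\leq e^{t/2}$ for all real $t$, we have $\alpha\E R\leq\E Z_{i,k}\leq1$. For every $c\neq0$,
\begin{equation*}
\frac{(c^\top\eta_{i,k})^2}{\gamma_{i,k}\,c^\top P_{i,k}c}\leq\frac{\beta_{i,k}+R}{\gamma_{i,k}}\leq\frac{1+\varepsilon\alpha R}{1+\varepsilon},
\end{equation*}
and the right-hand side has mean at most one.
\end{proof}

\begin{remark}
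Apart from the process model, the agents share only the constant $\alpha$. On a fixed graph an agent can use its nominal weights. Then $h_{i,k}=0$, however the sensing is decided. If the senders are not known in advance, the nominal weights can be spread over all possible addresses, so $N$ is not needed.
\end{remark}

\section{Comparisons with Arbitrary Estimators}
In this section, the two inflations are compared with what any other method could achieve. An \emph{estimator at agent $i$} is any randomized measurable function of the whole schedule and of the measurements that can have reached $i$ through the links. It may be nonlinear, and it may be designed with knowledge of the law of the schedule. If $\rho(\hat x,P_{i,k})\geq\rho_0$ for all such estimators, then none of them can consistently report $P_{i,k}$ times a constant below $\rho_0$, or any smaller matrix.

The following standard two-point bound will be used.

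\begin{lemma}\label{lem:two}
Let $\varsigma$ be a uniform random sign, and let $y\sim\mathcal N(\varsigma m,I)$ given $\varsigma$. Every estimate $\hat\varsigma$ computed from $y$ satisfies $\E(\hat\varsigma-\varsigma)^2\geq2\Phi(-|m|)$.
\end{lemma}
\begin{proof}
We have $\frac12[(a-1)^2+(a+1)^2]\geq1$ for all $a$, and the minimum of the two densities integrates to $2\Phi(-|m|)$.
\end{proof}

\subsection{Fixed Fields of View}
Suppose that $x_k=\col(\xi_k,\theta)$, where $\xi_k$ follows an arbitrary system of the form \eqref{eq:sys} and $\theta\sim\mathcal N(0,1)$ is a constant state independent of it. For example, $\theta$ may be a calibration parameter or the coordinate of a landmark. Let $\bar S=\diag(S_\xi,L)$ with any $S_\xi\succeq0$.

\begin{theorem}\label{thm:fov}
Fix such a system, $S_\xi$, a time $k\geq1$ and $\delta>0$. For every sufficiently large $L$, there is a finite complete network satisfying Assumption~\ref{as:cap}, in which each agent has a time-invariant sensor that is active exactly when $x_s$ lies in a fixed region, such that the following holds. If $P_{i,k}$ is the covariance of the DHIF with any deterministic weights, then every estimator $\hat x$ satisfies
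\begin{equation*}
\rho(\hat x,P_{i,k})\geq\nu_k-\delta.
\end{equation*}
\end{theorem}
\begin{proof}
Let $g$ and $A$ be as in \eqref{eq:AG} for the subsystem $\xi$ with the cap $S_\xi$. Up to a permutation, $\Gamma_k$ is block diagonal, with the block $AA^\top$ and a block of rank one. Thus
\begin{equation}\label{eq:nusplit}
\nu_k\leq\nu(AA^\top)+1.
\end{equation}

\textbf{Step 1.} Let $b_1,\dots,b_N$ be an $r$-net of the unit sphere of $\mathbb R^n$. Give agent $j$ the sensor $H_j\triangleq(I-b_jb_j^\top)\bar S^{1/2}$. It is active at time $s$ if $j$ is the least index minimizing $|H_jx_s|$. Exactly one sensor, denoted by $H_{(s)}$, is active at each time. Since $H_j^\top H_j\preceq\bar S$, Assumption~\ref{as:cap} holds.

Almost surely $\theta\neq0$, so the unit vector $b_{(s)}$ in the direction of $\bar S^{1/2}x_s$ is well defined. The active agent maximizes $(b_j^\top b_{(s)})^2$. Hence, along any sequence of nets with $r\to0$,
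\begin{equation*}
H_{(s)}\to H^*_s\triangleq(I-b_{(s)}b_{(s)}^\top)\bar S^{1/2}.
\end{equation*}
The limit satisfies $H^*_sx_s=0$ and $|H^*_sy|^2=\min_a|y-ax_s|^2_{\bar S}$ for every $y$.

\textbf{Step 2.} On a complete graph all agents have the same prior. So $P_{i,k}$ is the Kalman covariance for the matrices $H_{(s)}$, treated as fixed. Let $p$ be its last diagonal entry. Then $1/p$ is a Schur complement of the posterior information matrix of $\col(g,\theta)$. In variational form,
\begin{equation*}
\frac{\theta^2}p=\min_u\Big\{\theta^2+|u|^2+\sum_{s=1}^k|H_{(s)}\col(y_s,\theta)|^2\Big\},
\end{equation*}
where $y$ is the trajectory of the subsystem generated by $u$ in place of $g$. Since $p$ is continuous in the observation matrices, $\theta^2/p$ converges as $r\to0$ to
\begin{equation*}
\begin{split}
Y_L\triangleq\min_{u,a_1,\dots,a_k}\Big\{&\theta^2+|u|^2+\sum_s|y_s-a_s\xi_s|^2_{S_\xi}\\
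&+L\theta^2\sum_s(1-a_s)^2\Big\}.
\end{split}
\end{equation*}
The quantity $Y_L$ is nondecreasing in $L$ and is at most $\theta^2+|g|^2$. Hence, as $L\to\infty$, its minimizers have bounded $u$ and $a_s\to1$. It follows that
\begin{equation*}
Y_L\uparrow\theta^2+\min_u\{|u|^2+|A(g-u)|^2\}.
\end{equation*}
By Lemma~\ref{lem:df}, the limit has mean $1+\nu(AA^\top)$. Monotone convergence and \eqref{eq:nusplit} give $\E Y_L>\nu_k-\delta$ for all large $L$. Fix such an $L$.

\textbf{Step 3.} Let $\varsigma$ be the sign of $\theta$, and let $X$ be the trajectory multiplied by $\varsigma$. The law of the trajectory is symmetric, so $\varsigma$ is uniform and independent of $X$. The regions are symmetric as well, so the schedule and $p$ are functions of $X$. Given $X$ and $\varsigma$, the stacked measurements have the law $\mathcal N(\varsigma m,I)$, where $m$ depends only on $X$ and $|m|^2=\sum_s|H_{(s)}x_s|^2$. Apply Lemma~\ref{lem:two} conditionally on $X$. Every estimate $\hat\theta$ of $\theta=\varsigma|\theta|$ satisfies
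\begin{equation*}
\E\big[(\hat\theta-\theta)^2/p\big]\geq\E\big[2\Phi(-|m|)\,\theta^2/p\big].
\end{equation*}
The right-hand side does not depend on the estimator. As $r\to0$ we have $|m|\to0$ by Step 1. By Fatou's lemma, the lower limit of the right-hand side is at least $\E Y_L>\nu_k-\delta$. A sufficiently fine net completes the proof.
\end{proof}

The schedule just constructed is both state-driven and causal. For these systems, Theorems~\ref{thm:state} and~\ref{thm:fov} place the worst-case price of state-driven scheduling between $\nu_k-\delta$ and $\nu_k+n+1$. This price can be linear in time. For instance, if $\xi_s$ is standard scalar white noise and $S_\xi=1$, then $\nu_k\geq k/2$.

\subsection{Links Selected by the Data}
Let the state be a constant scalar, so that $F=1$ and $B=0$. The network consists of a hub, which has no sensor, and $r$ groups of $d\geq3$ agents. For $t=1,\dots,r$, the DHIF runs as follows.

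At time $2t-1$, each agent of group $t$ hears the hub and gives weight one to the hub's prior. It also takes its only measurement, with $H=1$. At time $2t$, the hub hears at most one agent of group $t$. If it hears one, it gives weight one to that agent's prior. There are no other links, and in all other cases an agent keeps its own prior. At time $2t$ the hub's nominal weights are uniform over its $d+1$ options. All other nominal weights equal the actual ones.

Each round adds at most $\psi(1)+\frac2\alpha\log(d+1)$ to the hub's scalar $\beta$. Hence, at time $2r$, Algorithm~\ref{alg} inflates the hub's variance $P$ by
\begin{equation}\label{eq:hub}
\gamma\leq\frac{1+\varepsilon}\alpha\,(2+o(1))\,r\log d.
\end{equation}
Here and below $o(1)$ tends to zero as $d\to\infty$, uniformly in $r$. The factor $(1+\varepsilon)/\alpha$ can be chosen arbitrarily close to one.

\begin{theorem}\label{thm:links}
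For this network there are a prior variance $P_0$ and a causal choice of the hub's links such that every estimator $\hat x$ at the hub at time $2r$ satisfies
\begin{equation*}
\rho(\hat x,P)\geq(2-o(1))\,r\log d.
\end{equation*}
\end{theorem}
\begin{proof}
Define $\mu>0$ by $2\Phi(-\mu)=(\log d)/d$, so that $\mu^2=(2-o(1))\log d$. Let $P_0=\mu^4$, and draw an independent uniform sign $\varsigma$. After an agent has taken its measurement, with noise $v$, mark it with probability
\begin{equation*}
\min\{1,\phi(v-2\varsigma\mu)/\phi(v)\},
\end{equation*}
using an independent coin. At time $2t$ the hub hears the first marked agent of group $t$, if there is one. Only earlier measurement noises are used, so the schedule is causal.

On the event that an agent is marked, $v-\varsigma\mu$ has the sub-probability density $\min\{\phi(\cdot+\mu),\phi(\cdot-\mu)\}$. This does not depend on $\varsigma$, and its mass is $(\log d)/d$. Let $\mathcal D$ consist of all marks and of the values $v-\varsigma\mu$ of the marked agents. Then $\mathcal D$ is independent of $(x_0,\varsigma)$, and it determines the schedule and $P$.

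Only measurements of marked agents reach the hub. Each equals $y+(v-\varsigma\mu)$, where $y\triangleq x_0+\varsigma\mu$. So $\hat x$ is a randomized function of $(y,\mathcal D)$. Note that $\hat x-x_0=\mu(\varsigma-\hat\varsigma)$ with $\hat\varsigma=(y-\hat x)/\mu$, and that $y/\mu^2\sim\mathcal N(\varsigma/\mu,1)$ given $\varsigma$. Lemma~\ref{lem:two} yields
\begin{equation*}
\E[(\hat x-x_0)^2\mid\mathcal D]\geq2\mu^2\Phi(-1/\mu)=(2-o(1))\log d.
\end{equation*}
Finally, $1/P$ is at least the number of groups that contain a marked agent. A group contains none with probability at most $1/d$. Thus $\E[1/P]\geq r(1-1/d)$, and the claim follows.
\end{proof}

Theorem~\ref{thm:links} matches \eqref{eq:hub}. If the links of the same network were state-driven, Theorem~\ref{thm:state} with $\bar S=1$ would give $\rho\leq3$ for all $r$ and $d$. The entropy term is therefore due to the dependence on the measurement noise.

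\section{Boundedness of the Inflation}
In this section, conditions are given under which the inflation does not grow with time. Fix an integer $T\geq1$. Let $A_0$ and $G_0$ be the matrices in \eqref{eq:AG} for $k=T$, with the columns that belong to $x_0$ removed. Then $A_0A_0^\top\preceq\Gamma_T$. Let
\begin{equation*}
M_0\triangleq I+A_0^\top A_0,\qquad\Pi_T\triangleq G_0M_0^{-1}G_0^\top.
\end{equation*}
The matrix $\Pi_T$ is the covariance of the reference filter $T$ steps after an exactly known state. It is positive definite if $(F,B)$ is controllable and $T\geq n$. In that case, any uniform bound on the reported covariances implies $P_{i,k}\preceq K\Pi_T$ for some $K$.

\begin{theorem}\label{thm:unif}
Let Assumption~\ref{as:cap} hold and let the schedule be state-driven.

(a) Suppose that there are constants $K$ and $k_0$ such that, almost surely, $P_{i,k}\preceq K\Pi_T$ for all $i$ and $k\geq k_0$. Then
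\begin{equation*}
\limsup_{k\to\infty}\ \max_i\rho(\hat x_{i,k},P_{i,k})\leq1+4K(\nu_T+n).
\end{equation*}

(b) Suppose instead that $\sum_{j=1}^N\omega^{(k)}_{ij}\leq\lambda$ for all $i,k$ and a constant $\lambda<1$. Then for all $i$ and $k\geq1$,
\begin{equation*}
\rho(\hat x_{i,k},P_{i,k})\leq1+\frac{\nu_T+n}{1-\lambda^T}.
\end{equation*}
\end{theorem}
\begin{proof}
By \eqref{eq:split}, it suffices to bound $\E V_k$. For $k>T$, let $g=\col(w_{k-T+1},\dots,w_k)$ and $f(t)=|g-t|^2+|A_0t|^2$. Let $t^*$ minimize $f$ over $\ker G_0$. Lemma~\ref{lem:df} gives $\E f(t^*)\leq\nu_T+n$. Apply Lemma~\ref{lem:comp} to the trajectory that starts at $x_{k-T}$ and is driven by $g-t$. It ends at $x_k-G_0t$. So for every $t$ and $i$,
\begin{equation}\label{eq:win}
|\eta^\circ_{i,k}+G_0t|^2_{P_{i,k}^{-1}}\leq\lambda^TV_{k-T}+f(t),
\end{equation}
where $\lambda=1$ in case (a).

For (b), the choice $t=t^*$ gives $\E V_k\leq\lambda^T\E V_{k-T}+\nu_T+n$. For $k\leq T$, \eqref{eq:EV} gives $\E V_k\leq\nu_T+n$. The claim follows by induction.

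For (a), note that $\Pi_T\succ0$ by the hypothesis. Let $k\geq k_0$, let $i$ attain the maximum in $V_k$, and let $a=1/(2K)$. Choose $t=t^*+t'$ with
\begin{equation*}
t'\triangleq aM_0^{-1}G_0^\top\Pi_T^{-1}\eta^\circ_{i,k}.
\end{equation*}
Then $G_0t=a\eta^\circ_{i,k}$ and $|t'|^2_{M_0}=a^2|\eta^\circ_{i,k}|^2_{\Pi_T^{-1}}\leq a^2KV_k$. Moreover, $f(t)\leq2f(t^*)+2|t'|^2_{M_0}$. Thus \eqref{eq:win} yields
\begin{equation*}
(1+a)^2V_k\leq V_{k-T}+2f(t^*)+2a^2KV_k.
\end{equation*}
Since $2a^2K=a$, it follows that
\begin{equation*}
(1+a)\E V_k\leq\E V_{k-T}+2(\nu_T+n).
\end{equation*}
Each $\E V_k$ is finite by \eqref{eq:EV}. Therefore $\limsup_k\E V_k\leq2(\nu_T+n)/a$.
\end{proof}

Part (a) applies to the unmodified DHIF. Part (b) needs no bound on the covariances but uses forgetting, which also keeps $\beta_{i,k}$ from accumulating. The next lemma shows that slow forgetting costs only a constant factor.

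\begin{lemma}\label{lem:forget}
Consider a realized schedule that satisfies Assumption~\ref{as:cap} and whose prior weights sum to one. Let $P'_{i,k}$ be its covariances, and suppose that $P'_{i,k}\preceq K\Pi_T$ for all $i$ and $k\geq T$, where $K\geq1$. Let $P_{i,k}$ be the covariances obtained when all prior weights are multiplied by $\lambda=1-1/(2KT)$. Then $P'_{i,k}\preceq P_{i,k}\preceq4P'_{i,k}$ for all $i,k$.
\end{lemma}
\begin{proof}
One step of \eqref{eq:pred}--\eqref{eq:upd} maps the tuple $(P_{j,k-1})_j$ to $(P_{i,k})_i$. For every $c$, the number $c^\top P_{i,k}c$ is the minimum of
\begin{equation*}
\textstyle\sum_jc_j^\top P^-_{j,k}c_j/\omega^{(k)}_{ij}+|u|^2
\end{equation*}
subject to $\sum_jc_j+S_{i,k}^{1/2}u=c$, where $j$ runs over the agents with positive weight. This shows that the step is monotone and concave for the order $\preceq$. It also shows that multiplying the input by $a\geq1$ multiplies the output by at most $a$. Finally, forgetting increases the output, by at most the factor $1/\lambda$. In particular, $P'_{i,k}\preceq P_{i,k}$.

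Let $\mathcal R$ be the composition of $T$ consecutive steps without forgetting. It is monotone and concave. Suppose that all components of a tuple $X$ are at least $\delta I$ with $\delta>0$. By induction and Assumption~\ref{as:cap}, each component of $\mathcal R(X)$ is at least the covariance of the reference filter started from $\delta I$, and hence at least $\Pi_T$. For $0<s<1$, concavity then gives
\begin{equation*}
\mathcal R(X)\succeq\frac{(1-s)\mathcal R(2X)+\mathcal R(sX)}{2-s}\succeq\frac{(1-s)\mathcal R(2X)+\Pi_T}{2-s}.
\end{equation*}
Letting $s\to0$ yields $\mathcal R(2X)\preceq2\mathcal R(X)-\Pi_T$.

Now suppose that $P_{j,l}\preceq2P'_{j,l}$ for all $j$, as is true for $l=0$. Since $\lambda^T\geq1-1/(2K)$,
\begin{equation*}
P_{i,l+T}\preceq\lambda^{-T}(2P'_{i,l+T}-\Pi_T)\preceq2P'_{i,l+T}.
\end{equation*}
The factor two thus holds at all multiples of $T$. At the times in between, the factor is at most $2\lambda^{-T}\leq4$.
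\end{proof}

\begin{theorem}\label{thm:conf}
In the setting of Lemma~\ref{lem:forget}, run Algorithm~\ref{alg} with the multiplied weights, $\alpha=1/2$ and $\varepsilon=1$. Suppose that $h_{i,k}\leq\bar h$ for all $i,k$. Let $\bar g$ bound the gains $\tr(P'_{i,k}S_{i,k})$ and $\tr(\Xi'_{i,k}BB^\top)$ of the filter without forgetting; $\bar g=n$ always does. Then for all $i,k$,
\begin{equation*}
\gamma_{i,k}P_{i,k}\preceq120\big(n+KT(\bar g+\bar h)\big)P'_{i,k}.
\end{equation*}
\end{theorem}
\begin{proof}
On $[0,1]$ we have $-2\log(1-t/2)\leq1.5t$, so $\psi(X)\leq1.5\tr X$. By Lemma~\ref{lem:forget}, the terms $\psi(\cdot)$ in \eqref{eq:b1} and \eqref{eq:b2} are at most $1.5\bar g$ and $6\bar g$, respectively. Hence
\begin{equation*}
\max_i\beta_{i,k}\leq\lambda\max_i\beta_{i,k-1}+7.5\bar g+4\bar h,
\end{equation*}
and $\beta_{i,k}\leq1.5n+KT(15\bar g+8\bar h)$. Thus $\gamma_{i,k}=2\beta_{i,k}+4\leq30(n+KT(\bar g+\bar h))$. The claim follows from $P_{i,k}\preceq4P'_{i,k}$.
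\end{proof}

The product $KT$ plays the role of the memory of the filter. It is used only to tune $\lambda$. The consistency in Theorem~\ref{thm:causal} holds for any tuning.

\section{Examples}\label{sec:ex}
\subsection{Two Time Scales}
Let $x_k=\col(\xi_k,\theta_k)$, $F=\diag(0,1)$ and $B=\diag(1,\sqrt q)$, where $0<q\leq1/2$. Two agents hear each other and run the DHIF. The first has $H=[1\ \ 1]$ and sees the target when $\xi_k\geq0$. The second has $H=[-1\ \ 1]$ and sees it otherwise. The active measurement is $z_k=\theta_k+|\xi_k|+v_k$.

Let $p>0$ solve $p^2+qp=2q$, so that $p<\sqrt{2q}$, and let $P_0=\diag(1,p)$. The variance reported for $\theta_k$ is the constant $p$, and
\begin{equation*}
\hat\theta_k=\hat\theta_{k-1}+\tfrac p2(z_k-\hat\theta_{k-1}).
\end{equation*}
The mean error tends to $\E|\xi_k|=\sqrt{2/\pi}$. Therefore
\begin{equation*}
\liminf_{k\to\infty}\rho(\hat x_{i,k},P_{i,k})\geq\frac2{\pi p}\geq\frac1\pi\sqrt{\frac2q}.
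\end{equation*}
For $q=10^{-6}$ the limiting bias exceeds $21$ reported standard deviations. As $p$ is deterministic, consistency fails in its usual sense.

Here $\bar S=2I$ is a cap, $\Pi_1=\diag(1/3,q/(1+2q))$ and $P_{i,k}\preceq2\diag(1,p)$. So Theorem~\ref{thm:unif}(a) applies with $T=1$, $\nu_1\leq2$ and $K=4\sqrt{2/q}$. The overconfidence is asymptotically between $K/(4\pi)$ and $1+16K$. The linear dependence on $K$ cannot be improved.

\subsection{Fast Sampling}
Consider a controllable continuous-time linear model driven by white noise, such as the constant-velocity target of \cite{WR}. Sample it with period $1/T$, and let $\bar S=S_c/T$ for a fixed information rate $S_c$. Let $W$ be the controllability Gramian over unit time, and let $b\triangleq\max_{0\leq t\leq1}\E|x(t)|^2_{S_c}$. Then $\nu_T\leq\tr\Gamma_T\leq b$. Also $G_0G_0^\top=W$ and $M_0\preceq(1+b)I$, so $\Pi_T\succeq W/(1+b)$.

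Suppose that the schedule is state-driven and that $P_{i,k}\preceq\kappa W$ for all agents from some fixed time on. Theorem~\ref{thm:unif}(a) gives
\begin{equation*}
\limsup_{k\to\infty}\rho(\hat x_{i,k},P_{i,k})\leq1+4\kappa(1+b)(b+n).
\end{equation*}
For given $\kappa$, this bound does not depend on the sampling rate or on the network, although the sensors, the links and the weights may react to the target at every sample.

\section{Conclusions}
The consistency of CI-based distributed filters has been analyzed for schedules that depend on the target or on the data. Under an information cap, the price of dependence on the trajectory has been bounded, on every network, by the degrees of freedom of a Kalman smoother plus $n+1$. For systems with an independent constant state and a large enough cap on it, no estimator avoids the leading term in the worst case. For causal schedules, a fully distributed consistent algorithm with one additional scalar per message has been given, and its entropy term has been shown to have the asymptotically optimal constant. The lower bounds are worst-case statements, so a particular known schedule may cost less. Gating a measurement on its own value at the time it is taken is not covered.

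\end{document}
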